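\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbf E}
\newcommand{\opT}{\mathbb T}
\newcommand{\opN}{\mathbb N}
\newcommand{\opI}{\mathbb I}
\newcommand{\cD}{\mathcal D}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\op}{\mathrm{op}}
\newcommand{\SiLU}{\operatorname{SiLU}}
\newcommand{\sd}{\operatorname{sd}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\insight}[1]{\par\medskip\noindent\fbox{\begin{minipage}{0.97\linewidth}\textbf{Insight.} #1\end{minipage}}\par\medskip}

\title{How much can a certified recurrent-depth model memorize?\\ Width, loops and the row constraint}
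\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Halpern iteration turns a certified nonexpansive block into a robust recurrent-depth model, but it is unclear how much of the block's width the model can then use.
We determine, up to logarithmic factors, the smallest Lipschitz certificate with which a model of latent dimension $d$ and unlimited width stores $n$ random facts.
For ReLU blocks it is $1+\sqrt{n/(d\Lambda)}$, where $\Lambda$ is an effective depth set by the anchor schedule.
A single weight-tied block attains this, and neither untying the weights nor switching to SwiGLU improves on it.
For SwiGLU blocks and $d\ll n\ll d^2$ it is $n/d$ under the joint row and spectral constraint and $(n/d)^{3/2}$ under the spectral constraint alone, and looping does not help.
\end{abstract}

\section{Introduction}
Recurrent-depth models apply one block many times and inject the query at every step~\citep{geiping2025}.
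\citet{pethick2026} identified this recurrence with Halpern iteration~\citep{halpern1967} and derived weight constraints that certify the block to be nonexpansive.
For SwiGLU these constraints bound both row norms and spectral norms, and they are the basis of the \textsf{Sparrow} optimizer.

The certificates do not mention the hidden width, so parameters can apparently be added at no cost in robustness.
A width sweep in the same work suggests that it is not so simple.
At a fixed certificate, spectrally constrained blocks stop improving as they get wider, while jointly constrained blocks continue to improve.
This leaves open how far the improvement goes, and whether the recurrence plays any part in it.
We therefore ask:
\begin{center}\itshape
At a fixed Lipschitz certificate, how many facts can an arbitrarily wide block store?\\
How does the answer depend on the anchor schedule and on the weight constraint?
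\end{center}

Every certified model turns out to have a finite usable width, and the anchor schedule controls it.
For $K$ steps with anchor weights $\beta_k$, the relevant quantity is the \emph{effective depth}
\begin{equation}\label{eq:Lambda}
\Lambda:=\sum_{k=0}^{K-1}w_k,\qquad w_k:=\prod_{i=k}^{K-1}(1-\beta_i),\qquad w_K:=1 .
\end{equation}
Looping adds no parameters, yet it multiplies the certified capacity of a wide ReLU block by $\Lambda$.
Table~\ref{tab:main} collects the results.

\paragraph{Contributions}
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \textit{A limit that is independent of width.}
A certified model needs a certificate of order $\sqrt{n/(d\Lambda\log n)}$ to store $n$ random facts (Theorem~\ref{thm:lower}).
The reason is that $6d\Lambda/\varepsilon^2$ neuron evaluations, \emph{summed over all steps}, reproduce its output to accuracy $\varepsilon$ (Theorem~\ref{thm:prune}).
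\item \textit{A looped ReLU block attains the limit.}
One weight-tied block of width $\widetilde O(n)$ matches the lower bound up to logarithms, for every nonincreasing schedule and all polynomial $n$ (Theorem~\ref{thm:relu}).
\item \textit{The value of the row constraint.}
For SwiGLU, the joint constraint improves on the spectral ball by a factor $\widetilde\Theta(\sqrt{n/d})$.
It falls short of a single ReLU pass by the same factor, at every depth (Theorem~\ref{thm:swiglu}).
\end{enumerate}

\begin{table}[t]
\centering\small
\begin{tabular}{@{}llll@{}}
\toprule
Block & Constraint & Smallest certificate for $n$ facts & Facts at certificate $L$\\
\midrule
ReLU & spectral & $1+\sqrt{n/(d\Lambda)}$ & $d\,\Lambda\,L^2$\\
SwiGLU & row and spectral & $n/d$ & $d\,L$\\
SwiGLU & spectral & $(n/d)^{3/2}$ & $d\,L^{2/3}$\\
\bottomrule
\end{tabular}
\caption{Matching upper and lower bounds at unlimited width, up to logarithmic factors.
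The SwiGLU rows hold for $d\log^3d\le n\le d^2/\log d$. Their lower bounds hold for every depth and schedule, and a single pass attains them.}
\label{tab:main}
\end{table}

\section{Related work}

\paragraph{Laws of robustness}
\citet{bubeck2021} conjectured a tradeoff between the size of a network that fits random labels and its Lipschitz constant.
\citet{bubeck2023} proved the bound $\widetilde\Omega(\sqrt{nd/P})$ for scalar labels and $P$ polynomially bounded parameters, and \citet{shmalo2026} removed the weight bound for two-layer piecewise linear networks.
These bounds concern the true Lipschitz constant and vanish as the width grows.
We bound the \emph{certified} constant, for vector labels, and find that $d^2\Lambda$ plays the role of $P$ however many parameters there are.

\paragraph{Certified networks}
Spectrally constrained ReLU networks of unbounded size approximate all vector-valued nonexpansive maps~\citep{goujon2026,murari2026}.
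Goujon's proof uses anchored iterations of halfspace projections, with the same embedding of inputs and outputs as ours.
Width-independent depth requirements near curved decision boundaries are shown in \citet{depth2026}.
Our constructions use the gradient-step layers of \citet{meunier2022}.
We add the sharp dependence on the number of facts, the dimension and the schedule, with tied weights.

\paragraph{Compression and covering numbers}
Norm-based complexity bounds pay for depth through a product of Frobenius norms~\citep{golowich2018} or through a superlinear power of the depth.
For instance, the entropy bound of \citet{bartlett2017} is cubic in the depth; see \citet{ledent2025} for refinements at low rank.
Sampling neurons goes back to Maurey~\citep{pisier1981}.
Random compression is applied layer by layer in \citet{hsu2021}, in \citet{elcheairi2025} and, closest to our counting argument, in the width-free covers of \citet{frobenius2026}.
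We combine it with column subset selection~\citep{deshpande2006,guruswami2012}.
The new step is to charge the sampling variance to the energy that the block dissipates, which makes the dependence on depth linear.

\paragraph{Fact storage}
\citet{nichani2024}, \citet{dugan2025} and \citet{garcia2026} construct MLPs that store a nearly optimal number of facts per parameter, without a Lipschitz certificate.
Our SwiGLU construction is a quadratic Hebbian memory of a familiar kind, so our contribution for SwiGLU is the pair of matching lower bounds.
Our main ReLU construction is in the spirit of sparse distributed memory~\citep{kanerva1988}.

\section{Problem and certificates}\label{sec:problem}
Let $d=2p$.
A \emph{fact} is a pair $(x_j,y_j)$ of a key and a value.
All $n$ keys and $n$ values are independent and uniform on $\{\pm p^{-1/2}\}^p$, and the encoded queries are $u_j:=(x_j,0)\in\R^d$.
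We call a list $z=(z_1,\dots,z_n)$ of vectors a \emph{configuration}, apply maps to it entry by entry, and write
\[
\|z\|_n^2:=\tfrac1n\textstyle\sum_j\|z_j\|^2,\qquad \sd(z):=\min_b\|z-b\|_n ,
\]
where $b$ ranges over single vectors.
For a schedule $\beta_0,\dots,\beta_{K-1}\in[0,1]$, fixed before the data are drawn, the model computes
\begin{equation}\tag{Halpern}\label{eq:halpern}
z^0=u,\qquad z^{k+1}=\beta_ku+(1-\beta_k)\opT_k(z^k),
\end{equation}
and returns $W_Dz^K+b_D$.
It is \emph{tied} if all $\opT_k$ are equal.
Our lower bounds allow untied models, and our constructions are tied.

\begin{definition}[Certified block]
A block $\opT=W_o\,h$ of width $m$ is \emph{certified} if $\|W_o\|_{\op}\le1$ and $h:\R^d\to\R^m$ is nonexpansive with $h(0)=0$.
The coordinates $h_i$ are its \emph{neurons}.
\end{definition}

With certified blocks, all states remain in the unit ball and $u\mapsto z^K$ is nonexpansive.
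The \emph{certificate} of the model is therefore $L:=\|W_D\|_{\op}$.
We say that the model \emph{stores} the facts if
\[
\|W_Dz^K+b_D-y\|_n\le\tfrac12 .
\]
For polynomial $n$ the keys are, with high probability, at mutual distance at least $1$.
By Kirszbraun's theorem some $2$-Lipschitz map then fits the facts exactly, so any growth of $L$ is due to the certified architecture.

\paragraph{ReLU blocks}
Here $h(z)=(W_1z+b_1)_+-(b_1)_+$ with $\|W_1\|_{\op}\le1$ and arbitrary $b_1$.
Our lower bound also covers an arbitrary output bias.
Indeed, if $\mu_k$ is the trajectory of the zero query, then $z^k-\mu_k$ follows \eqref{eq:halpern} with the blocks $\opT_k(\mu_k+\cdot)-\opT_k(\mu_k)$, which have the form above.

\paragraph{SwiGLU blocks}
Fix a nonzero normalization layer $\opN$ in the sense of \citet[Def.~B.1]{pethick2026}.
We use only that it is continuous and that, for $z\ne0$,
\begin{equation}\label{eq:N}
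\opN(z)=\nu(\|z\|)z,\qquad \|D\opN(z)\|_{\op}=\nu(\|z\|)\le1,\qquad \nu(\|z\|)^2\|z\|\le\Omega ,
\end{equation}
where $\Omega=\sqrt d\,\omega$ in the notation of that work.
Let $\sigma$ be the sigmoid, $\SiLU(t)=t\sigma(t)$, and $L_\sigma:=\sup|\SiLU'|\approx1.1$.
Let $\cK_{r,s}$ be the set of matrices with row norms at most $r$ and spectral norm at most $s$.
For a fixed residual weight $\alpha\in(0,1]$, the block is
\[
\opT=(1-\alpha)\opI+\alpha W_o\,g,\qquad g(z)=\SiLU(W_g\opN(z))\odot W_v\opN(z),\qquad \|W_o\|_{\op}\le1 .
\]
If $W_g,W_v\in\cK_{r,s}$, then $g$ has Lipschitz constant at most
$\chi:=(1+L_\sigma)\Omega rs$ \citep[Thm.~5.3]{pethick2026}.
We call the block \emph{jointly constrained} if $\chi\le1$ for some such $r,s$, and \emph{spectrally constrained} if this holds with $r=s$.
Both kinds are certified, with neurons $(\sqrt{1-\alpha}\,z,\sqrt\alpha\,g(z))$.

\paragraph{Other activations}
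A capacity bound has to exclude neurons that are themselves lookup tables.
The next definition asks that one neuron be describable with $O(d)$ numbers.

\begin{definition}[Dictionary]
A set $\cD$ of functions $\R^d\to\R$ is a \emph{dictionary} with constant $C_\cD$ if, for every $R\ge2$, some set of at most $R^{C_\cD d}$ functions approximates each member of $\cD$ within $1/R$ on the ball of radius $R$.
A block is \emph{built from} $\cD$ if $h_i=\rho_i\phi_i$ with $\phi_i\in\cD$ and $\sum_i\rho_i^2\le d$.
\end{definition}

The ReLU and SwiGLU blocks above are built from one dictionary with an absolute constant (Lemma~\ref{lem:dict}).
Throughout, $c$ and $C$ are positive constants that may depend on $C_\cD$, on $\alpha$ and on the exponent $A$ of Theorem~\ref{thm:relu}.
``With high probability'' means with probability tending to one as $d\to\infty$.

\section{The schedule limits the usable width}\label{sec:lower}
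We first show that a certified model needs few of its neurons at each step.
The proofs for this section are in Appendix~\ref{app:lower}.

\begin{theorem}[Neuron budget]\label{thm:prune}
Consider \eqref{eq:halpern} with certified blocks $\opT_k=W_kh_k$ and arbitrary queries in the unit ball, and let $\varepsilon\in(0,1]$.
There are matrices $\widehat W_k$ with at most $6dw_k/\varepsilon^2$ nonzero columns such that the iteration with blocks $\widehat W_kh_k$ satisfies
\[
\|\widehat z^K-z^K\|_n\le\varepsilon .
\]
It evaluates at most $6d\Lambda/\varepsilon^2$ neurons per query in total.
\end{theorem}

For a feedforward network, where $\beta_k\equiv0$, this gives width $6d/\varepsilon^2$ at every depth.
The pruned blocks are in general neither tied nor certified.

The linear dependence on $\Lambda$ is the delicate part.
Sampling $t$ neurons perturbs a step by about $\sqrt{d/t}$.
Summing these errors over $\Lambda$ steps leads to a budget of order $d\Lambda^3/\varepsilon^2$, and summing their squares leads to $d\Lambda^2/\varepsilon^2$.
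However, the output matrix has rank at most $d$, so hidden activity outside a $d$-dimensional subspace is lost to the state.
We predict the activity from $2d$ well-chosen neurons and sample only the remainder.
The sampling variance is then proportional to the lost energy, and these losses telescope.

\begin{theorem}[Lower bound for all certified blocks]\label{thm:lower}
Fix a dictionary $\cD$ and a schedule with $\Lambda\ge\frac12$, and let $n\ge Cd$.
With probability at least $1-e^{-cnd}$, every model that stores the facts using certified blocks built from $\cD$ has
\[
L\ \ge\ c\,\max\Big\{1,\sqrt{\frac{n}{d\Lambda\log n}}\Big\}.
\]
This holds simultaneously for all widths and for tied and untied weights.
\end{theorem}

\section{A looped ReLU block attains the limit}\label{sec:relu}
Theorem~\ref{thm:prune} keeps different neurons at different steps, so one might expect its budget to be out of reach for a tied model.
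It is not, because a wide tied block can apply all of its neurons weakly at every step.
The proof is in Appendix~\ref{app:relu}.

\begin{theorem}[Tied ReLU memory]\label{thm:relu}
Fix $A\ge1$, let $d\le n\le d^A$, and fix a nonincreasing schedule with $\Lambda\ge\frac12$.
The following hold with high probability.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{One neuron per fact.} A tied certified ReLU block of width $n+d$ fits all facts exactly with $L\le C\big(1+\frac{n}{d\Lambda}\big)$.
\item \emph{Sparse features.} If $n\ge d\Lambda$, a tied certified ReLU block of width $O(n\log^4n)$ stores the facts with
\[
L\le C\log^5n\,\sqrt{\frac n{d\Lambda}} .
\]
\end{enumerate}
\end{theorem}

In (ii), each query activates a fraction of about $1/\Lambda$ of the neurons.
This is sparse enough for the block to stay close to the identity over $\Lambda$ steps, so that the contributions of these steps add up.

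\paragraph{Tradeoff}
\citet{pethick2026} proves that short backpropagation windows suffice for constant and logarithmic schedules, and asks whether the classical schedule is worth giving them up.
At constant certificate, Theorem~\ref{thm:lower} and Theorem~\ref{thm:relu}(i) place the capacity between $cd\Lambda$ and $Cd\Lambda\log n$ facts, with $\Lambda$ as follows.
\begin{center}\small
\begin{tabular}{@{}llll@{}}
\toprule
Schedule $\beta_k$ & constant $\beta$ & $1/\log(k+3)$ & $1/(k+2)$\\
\midrule
Effective depth $\Lambda$ & at most $(1-\beta)/\beta$ & at most $\log(K+2)$ & $K/2$\\
\bottomrule
\end{tabular}
\end{center}
Additive input injection, which has $\beta=\frac12$, thus gains at most logarithmic factors from looping.
To store $n$ facts at constant certificate, the logarithmic schedule needs $\log(K+2)\ge cn/(d\log n)$, while $K=O(n/d)$ suffices for the classical one.

\insight{At constant certificate, the useful expansion factor $m/d$ of a ReLU block is the effective depth $\Lambda$, up to a logarithm. Width and effective depth should be scaled together.}

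\section{What the row constraint buys}\label{sec:swiglu}
Certified SwiGLU blocks stay polynomially away from the limit of Theorem~\ref{thm:lower}, by an amount that depends on the constraint.
The proof is in Appendix~\ref{app:swiglu}.

\begin{theorem}[SwiGLU memory]\label{thm:swiglu}
Let $d\log^3d\le n\le d^2/\log d$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item \emph{Lower bounds.} Fix any normalization layer, depth and schedule.
With high probability, every SwiGLU model that stores the facts, tied or not and of any width, has
\[
L\ge\frac{c}{\log n}\cdot\frac nd\quad\text{if jointly constrained},\qquad
L\ge\frac{c}{\log^2 n}\Big(\frac nd\Big)^{3/2}\quad\text{if spectrally constrained}.
\]
\item \emph{Upper bounds.} Let $\opN(z)=z/\sqrt{1+\|z\|^2}$, $K=1$ and $\beta_0=\frac12$.
With high probability, a block of width $2n$ stores the facts with $L\le Cn/d$ under the joint constraint, and with $L\le C(n/d)^{3/2}$ under the spectral constraint.
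\end{enumerate}
\end{theorem}

The joint lower bound allows every split $r/s$, and the construction has $r/s\asymp\sqrt{d/m}$.
The default split of \textsf{Sparrow} is therefore of the right order for this task.

\begin{remark}[Why gating loses]
The quantity $\chi$ bounds the \emph{Frobenius} norm of the Jacobian of $g$ as well as its operator norm (Lemma~\ref{lem:jac}).
A certified SwiGLU branch can therefore respond strongly in only a few directions at any point.
It is also a strict contraction, which shortens the effective depth to a constant.
The spectral ball loses a further factor $\sqrt{n/d}$ because most rows of a tall matrix are far shorter than its spectral norm.
\end{remark}

\insight{The row constraint raises the capacity of SwiGLU from $dL^{2/3}$ to $dL$ facts. It postpones the plateau in width, but does not remove it.}

\section{Perspective}
Our results concern what certified models can represent.
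They do not say what training finds, and they do not apply when \textsf{Sparrow} is used as an update direction for unconstrained weights.
Several questions remain.
Is there a gated block whose certificate allows the capacity $d\Lambda L^2$?
Can certified attention, or a residual weight $\alpha$ that vanishes with the depth, change the picture for SwiGLU?
What are the sharp laws for scalar labels, and which logarithmic factors are necessary?

\section*{AI use statement}
This paper, including its proofs, was written by an AI system. It reports no experiments.

\appendix

\section{Proofs for the limit on usable width}\label{app:lower}

\subsection{Preliminary: pruning one step}
We use Maurey's sampling in the following form.
Let $W\in\R^{d\times m}$ be nonzero with $\|W\|_{\op}\le1$, so that $\|W\|_F^2\le d$.
Draw $i$ with probability $\pi_i=\|We_i\|^2/\|W\|_F^2$, and let $\widetilde W$ be the average of $t$ independent copies of $We_ie_i^\top/\pi_i$.
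For $W=0$ put $\widetilde W=0$.
Then $\widetilde W$ has at most $t$ nonzero columns and, for every configuration $f$ in $\R^m$,
\begin{equation}\label{eq:maurey}
\E\widetilde W=W,\qquad \E\|(\widetilde W-W)f\|_n^2\le\tfrac1t\|W\|_F^2\|f\|_n^2\le\tfrac dt\|f\|_n^2 .
\end{equation}
We also use the theorem of \citet{guruswami2012}.
For integers $k'\ge k\ge1$, every matrix has at most $k'$ columns such that projecting onto their span gives a squared Frobenius error at most $\frac{k'+1}{k'+1-k}$ times that of the best rank-$k$ approximation.

\begin{lemma}[Dissipation pays for sampling]\label{lem:step}
Let $W\in\R^{d\times m}$ with $\|W\|_{\op}\le1$, let $f$ and $v$ be configurations in $\R^m$ and $\R^d$, and let $w\ge\lambda>0$.
There is a matrix $\widehat W$ with at most $6dw/\lambda$ nonzero columns such that
\[
w\|\widehat Wf-v\|_n^2+\lambda\|\widehat Wf\|_n^2\ \le\ w\|Wf-v\|_n^2+\lambda\|f\|_n^2 .
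\]
\end{lemma}

\begin{proof}
Let $e:=\|f\|_n^2-\|Wf\|_n^2$, and let $P$ project onto the row space of $W$.
Then $P$ has rank at most $d$, and $\|f-Pf\|_n^2=\|f\|_n^2-\|Pf\|_n^2\le e$.
View $f$ as an $n\times m$ matrix and apply column selection with $k=d$ and $k'=2d-1$.
This gives $B\in\R^{m\times m}$ with at most $2d-1$ nonzero columns and $\|f-Bf\|_n^2\le2e$.

Take $t=\lceil2d(w+\lambda)/\lambda\rceil$ and $\widehat W:=WB+\widetilde W(I-B)$.
This matrix has at most $2d-1+t\le4d+2dw/\lambda\le6dw/\lambda$ nonzero columns.
The error $\xi:=\widehat Wf-Wf=(\widetilde W-W)(f-Bf)$ has mean zero, and $\E\|\xi\|_n^2\le2de/t$ by \eqref{eq:maurey}.
The expectation of the left-hand side of the claim is therefore
\[
w\|Wf-v\|_n^2+\lambda\|Wf\|_n^2+(w+\lambda)\E\|\xi\|_n^2
\le w\|Wf-v\|_n^2+\lambda\big(\|Wf\|_n^2+e\big).
\]
The last bracket equals $\|f\|_n^2$, and some realization is at most the expectation.
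\end{proof}

\subsection{The neuron budget}
\begin{proof}[Proof of Theorem~\ref{thm:prune}]
Put $\lambda:=\varepsilon^2$ and
\[
\Psi_k:=w_k^2\|\widehat z^k-z^k\|_n^2+\lambda w_k\|\widehat z^k\|_n^2 .
\]
We choose the matrices in order so that $\Psi_k\le\lambda w_k$ for all $k$.
This holds for $k=0$, and for $k=K$ it proves the theorem.

Let $f:=h_k(\widehat z^k)$, $v:=\opT_k(z^k)$ and $\widehat z^{k+1}:=\beta_ku+(1-\beta_k)\widehat W_kf$.
We have $(1-\beta_k)w_{k+1}=w_k$ and $\beta_kw_{k+1}=w_{k+1}-w_k$.
Convexity of the squared norm and $\|u\|_n\le1$ thus give
\begin{equation}\label{eq:pot1}
\Psi_{k+1}\le w_k^2\|\widehat W_kf-v\|_n^2+\lambda w_k\|\widehat W_kf\|_n^2+\lambda(w_{k+1}-w_k).
\end{equation}
If $w_k<\lambda$, take $\widehat W_k=0$.
Since $\|v\|_n\le1$, \eqref{eq:pot1} gives $\Psi_{k+1}\le\lambda w_{k+1}$.
Otherwise take $\widehat W_k$ from Lemma~\ref{lem:step} with $w=w_k$, so that
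\begin{equation}\label{eq:pot2}
\Psi_{k+1}\le w_k^2\|W_kf-v\|_n^2+\lambda w_k\|f\|_n^2+\lambda(w_{k+1}-w_k).
\end{equation}
The block is certified, so $\|W_kf-v\|_n\le\|\widehat z^k-z^k\|_n$ and $\|f\|_n\le\|\widehat z^k\|_n$.
Hence $\Psi_{k+1}\le\Psi_k+\lambda(w_{k+1}-w_k)\le\lambda w_{k+1}$.
\end{proof}

\subsection{Counting pruned models}
\begin{lemma}\label{lem:dict}
For a fixed $\opN$, all certified ReLU blocks and jointly constrained SwiGLU blocks are built from one dictionary with an absolute constant.
The same holds for the SwiGLU branch $g$ alone.
\end{lemma}

\begin{proof}
A ReLU neuron is $\rho_i\phi$, where $\rho_i$ is the norm of the $i$th row of $W_1$ and $\phi(z)=(\ip az+b)_+-b_+$ with $\|a\|=1$.
Thus $\sum_i\rho_i^2=\|W_1\|_F^2\le d$.
On the ball of radius $R$, clamping $b$ to $[-R,R]$ does not change $\phi$, and $\phi$ is $R$-Lipschitz in each of $a$ and $b$.
A grid of $R^{Cd}$ points therefore suffices.
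The same grid covers linear neurons, with $b=R$.

Let $\mathsf g_i,\mathsf v_i$ be the rows of $W_g,W_v$.
Then $g_i=\rho_i\phi$ with $\rho_i=\Omega\|\mathsf g_i\|\|\mathsf v_i\|$ and
\[
\phi(z)=\Omega^{-1}\sigma\big(\tau\ip a{\opN(z)}\big)\ip a{\opN(z)}\ip{a'}{\opN(z)},\qquad \|a\|=\|a'\|=1,\quad\tau\ge0 .
\]
We have $\sum_i\rho_i^2\le\Omega^2r^2s^2d\le d$.
Let $\bar N:=\max_{\|z\|\le R}\|\opN(z)\|$, so that $\bar N^2\le\Omega R$ by \eqref{eq:N}.
On this ball, $\phi$ is $2R$-Lipschitz in each of $a$, $a'$ and $\tau\bar N$.
Since $|t\sigma(\tau t)-t_+|\le1/\tau$, it is within $1/(4R)$ of its limit as $\tau\to\infty$ once $\tau\bar N\ge4R^2$.
Again $R^{Cd}$ grid points suffice.
Finally, the residual connection changes the bound on $\sum_i\rho_i^2$ to $(1-\alpha)d+\alpha d=d$.
\end{proof}

\paragraph{Rounded steps}
Fix the queries, assume $n\ge d$, and set $\eta:=n^{-6}$.
Let $\cD_n$ be the finite set that approximates $\cD$ for $R=n^7$.
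If $\|\widehat z\|_n\le2$, every $\widehat z_j$ lies in the ball of radius $R$.
Replacing each $\phi_i$ by its approximant then turns $h(\widehat z)$ into \emph{rounded features} $f$ with $\|f-h(\widehat z)\|_n\le\sqrt d/R\le\eta$.

For a configuration $\widehat z$ and a list $\phi_1,\dots,\phi_t\in\cD_n$, consider the linear space of configurations
\[
au+a'\widehat z+b+\textstyle\sum_{i\le t}c_i\phi_i(\widehat z),\qquad a,a'\in\R,\quad b,c_i\in\R^d .
\]
Its dimension is at most $(t+1)d+2$.
Fix an $\eta$-net of its ball $\{\|\cdot\|_n\le2\}$ with at most $(6/\eta)^{(t+1)d+2}$ points.
A \emph{rounded step of size $t$} moves from $\widehat z$ to a point of one of these nets.
There are at most $\exp(Ctd\log n)$ such moves.
Hence, from a fixed start, rounded steps of prescribed sizes with sum $M$ reach a set $\cN$ with
\begin{equation}\label{eq:count}
\log|\cN|\le CMd\log n .
\end{equation}
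This set does not depend on the values.
No bound on the coefficients $c_i$ is needed.

\begin{lemma}\label{lem:nofit}
Let $n\ge Cd$, and let $\cN$ be a set of configurations that is independent of the values, with $\log|\cN|\le np/100$.
With probability at least $1-e^{-cnd}$, every model that stores the facts satisfies
$L\cdot\min_{\widehat z\in\cN}\|z^K-\widehat z\|_n\ge\frac13$.
\end{lemma}

\begin{proof}
For fixed $\widehat z$, the configurations $W_D\widehat z+b_D$ form a subspace of dimension at most $p(d+1)$.
Its unit sphere has a $\frac12$-net of size at most $5^{p(d+1)}$.
For each net point $v$, Hoeffding's inequality gives $\Pr(\ip vy_n\ge\frac14)\le e^{-np/32}$.
By a union bound, with the stated probability the projection of $y$ onto each of these subspaces has norm at most $\frac12$.
Since $\|y\|_n=1$, we get $\|W_D\widehat z+b_D-y\|_n\ge\sqrt3/2$ for all $\widehat z\in\cN$ and all decoders.
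The triangle inequality and $\sqrt3/2-1/2>1/3$ finish the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Lemma~\ref{lem:nofit} with $\cN=\{0\}$ gives $L\ge\frac13$.
Set $\lambda=\varepsilon^2:=C_1d\Lambda\log n/n$ for a large constant $C_1$.
If $\varepsilon>1$ we are done, so assume $\varepsilon\le1$.
Then $\Lambda\le n$ and $\lambda\ge1/n$.

Let $k_0$ be the first index with $w_{k_0}\ge\lambda$.
Since $w_k$ is nondecreasing, $K-k_0\le\Lambda/\lambda$.
In the proof of Theorem~\ref{thm:prune}, $\widehat z^{k_0}$ equals $u$ if $k_0=0$ and $\beta_{k_0-1}u$ otherwise.
It therefore does not depend on the weights.

From $k_0$ on, repeat that proof with rounded features $f$, and round each new state to the corresponding net.
Inequality \eqref{eq:pot2} holds for arbitrary $f$.
Rounding the features changes the square root of the sum of its first two terms by at most $\sqrt2\eta$.
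Rounding the state changes $\sqrt{\Psi_{k+1}}$ by at most $\sqrt2\eta$.
Thus
\[
\sqrt{\Psi_{k+1}}\le\Big(\big(\sqrt{\Psi_k}+\sqrt2\eta\big)^2+\lambda(w_{k+1}-w_k)\Big)^{1/2}+\sqrt2\eta .
\]
Since $3\Lambda\eta/\lambda\le\lambda\le\sqrt{\lambda w_k}$, induction gives
\[
\sqrt{\Psi_k}\le\sqrt{\lambda w_k}+3(k-k_0)\eta\le2\sqrt{\lambda w_k},
\]
both before and after the state is rounded.
In particular $\|\widehat z^k\|_n\le2$ throughout, so every rounding is legitimate, and $\|\widehat z^K-z^K\|_n\le2\varepsilon$.

We used rounded steps of sizes $\lfloor6dw_k/\lambda\rfloor$, whose sum is at most $6n/(C_1\log n)$.
For large $C_1$, \eqref{eq:count} gives $\log|\cN|\le np/100$.
Lemma~\ref{lem:nofit} now yields $L\ge1/(6\varepsilon)$.
\end{proof}

\section{Proofs for the looped ReLU block}\label{app:relu}

\subsection{Preliminary: gradient steps are certified blocks}
\begin{lemma}\label{lem:cpl}
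Let $W\in\R^{m\times d}$ with $\|W\|_{\op}\le1$, and let $b\in\R^m$ be nonnegative.
On the unit ball, $z\mapsto z-W^\top(Wz-b)_+$ agrees with a certified ReLU block of width $m+d$.
\end{lemma}

\begin{proof}
Stack $W$ on top of $(I-W^\top W)^{1/2}$ to obtain $\bar W$ with $\bar W^\top\bar W=I$, and let $\bar b:=(b,\mathbf 1)$.
Take $h(z)=(\bar b-\bar Wz)_+-\bar b$ and $W_o=-\bar W^\top$.
Then $W_oh(z)=z-\bar W^\top(\bar Wz-\bar b)_+$, and the last $d$ coordinates of $(\bar Wz-\bar b)_+$ vanish on the unit ball.
\end{proof}

The iterates of a certified block remain in the unit ball, so both maps generate the same trajectory.
For $\opT=\opI-G$, unrolling \eqref{eq:halpern} gives
\begin{equation}\label{eq:unroll}
z^k=u-\sum_{i<k}w_{i,k}\,G(z^i),\qquad w_{i,k}:=\prod_{l=i}^{k-1}(1-\beta_l).
\end{equation}
The sums $\Lambda_k:=\sum_{i<k}w_{i,k}$ obey $\Lambda_0=0$ and $\Lambda_{k+1}=(1-\beta_k)(\Lambda_k+1)$.
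For a nonincreasing schedule they are nondecreasing by induction, so $\Lambda_k\le\Lambda$.

We also use the standard fact that a random $n\times p$ sign matrix has spectral norm at most $C(\sqrt n+\sqrt p)$ with high probability~\citep{vershynin2018}.

\subsection{One neuron per fact}
\begin{proof}[Proof of Theorem~\ref{thm:relu}(i)]
Let $V$ have the unit rows $v_j:=(x_j,-y_j)/\sqrt2$.
With high probability $\kappa:=\|V\|_{\op}^{-2}\in[cd/n,1]$, and $|\ip{x_i}{x_j}|,|\ip{y_i}{y_j}|\le\frac12$ for all $i\ne j$.
Take
\[
G(z):=\kappa V^\top\big(Vz-\tfrac12\mathbf1\big)_+ ,
\]
so that Lemma~\ref{lem:cpl} applies to $\opI-G$.

Put $\Delta:=\frac1{\sqrt2}-\frac12$.
For $a\in[0,\Delta]$ and $i\ne j$ we have $\ip{v_i}{u_j-av_j}\le\frac1{2\sqrt2}+\frac\Delta2<\frac12$.
Hence $G(u_j-av_j)=\kappa(\Delta-a)v_j$.
By induction, $z^k_j=u_j-a_kv_j$ with
\[
a_0=0,\qquad a_{k+1}=(1-\beta_k)\big((1-\kappa)a_k+\kappa\Delta\big)\in[0,\Delta],
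\]
and $a_k$ is nondecreasing.
Now \eqref{eq:unroll} gives $a_K=\sum_{k<K}w_k\kappa(\Delta-a_k)\ge\kappa\Lambda(\Delta-a_K)$.
The second half of $z_j^K$ is $a_Ky_j/\sqrt2$.
Reading it out fits every fact exactly, with
$L=\sqrt2/a_K\le\frac{\sqrt2}\Delta\big(1+\frac1{\kappa\Lambda}\big)$.
\end{proof}

\subsection{Sparse features}
Assume $n\ge d\Lambda$ and set
\[
\ell:=\log n,\qquad \delta:=\frac1{\Lambda\ell^4},\qquad \tau:=\sqrt{2\log(1/\delta)},\qquad m:=\lceil n\ell^4\rceil,\qquad m_0:=\lceil6\delta m\rceil .
\]
Then $\delta\to0$ and $\delta m\ge d$, and $4\le\tau^2\le2\ell$ for large $d$.
Let $\Gamma\in\R^{m\times p}$ be an independent standard Gaussian matrix with rows $\Gamma_i$.
Define the feature matrix $\Phi_{ij}:=(\ip{\Gamma_i}{x_j}-\tau)_+$.
The next proof adapts the usual Hermite argument~\citep[e.g.,][]{oymak2020} to a growing threshold.

\begin{lemma}\label{lem:features}
With high probability $\Phi^\top\Phi\succeq\varsigma^2I$, where $\varsigma^2:=c\,m\delta\ell^{-3/2}$.
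\end{lemma}

\begin{proof}
Let $\psi(t):=(t-\tau)_+$, with norms taken under the standard Gaussian measure.
Integrating over $[\tau+1/\tau,\tau+2/\tau]$ gives $\|\psi\|_2^2\ge c\delta/\tau^3\ge c\delta\ell^{-3/2}$.

\emph{Second moment of a row.}
Let $k_0:=\lceil3A\rceil+1$, and let $\psi_<$ be the part of the Hermite expansion of $\psi$ of degree below $k_0$.
Gaussian hypercontractivity gives $\|\psi_<\|_4\le3^{k_0/2}\|\psi_<\|_2$.
The support of $\psi$ has measure at most $\delta$, so H\"older's inequality gives
\[
\|\psi_<\|_2^2\le\|\psi\|_{4/3}\|\psi_<\|_4\le\delta^{1/4}3^{k_0/2}\|\psi\|_2\|\psi_<\|_2 .
\]
Thus $\|\psi_<\|_2^2\le\frac12\|\psi\|_2^2$ for large $d$.

Given the keys, a row $\phi$ of $\Phi$ has $\E\phi\phi^\top=\sum_k\widehat\psi_k^2S^{\odot k}$, where $S$ is the Gram matrix of the keys and $\widehat\psi_k$ are the normalized Hermite coefficients.
Every term is positive semidefinite.
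With high probability the off-diagonal entries of $S$ are at most $d^{-1/3}$ in absolute value.
Then $S^{\odot k}\succeq\frac12I$ for $k\ge k_0$ by diagonal dominance, so $\E\phi\phi^\top\succeq\frac14\|\psi\|_2^2I$.

\emph{Norm of a row.}
Except with probability $\exp(-cp/\tau^4)$, we have $\|\Gamma_i\|^2\le p(1+\tau^{-2})$.
Given such a $\Gamma_i$, the entries of the row are independent.
By Hoeffding's inequality, each is nonzero with probability at most $e^{-(\tau^2-1)/2}\le2\delta$, and exceeds $C\sqrt\ell$ with probability at most $n^{-12}$.
Since $n\delta\ge d/\ell^4$, Chernoff's bound shows that $\|\phi\|^2\le B:=Cn\delta\ell$ except with probability $n^{-10}$.

By Markov's inequality, for all but an $n^{-2}$ fraction of the key sets this exception has conditional probability at most $n^{-8}$.
Replace the exceptional rows by zero.
As $\E\|\phi\|^4\le3n^2$, this changes $\E\phi\phi^\top$ by at most $2n^{-3}\le\frac18\|\psi\|_2^2$ in norm.

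\emph{Conclusion.}
The matrix Chernoff bound~\citep{tropp2012} states that independent $n\times n$ matrices $0\preceq X_i\preceq BI$ with $\sum_i\E X_i\succeq\mu I$ satisfy $\sum_iX_i\succeq\frac\mu2I$, except with probability $ne^{-\mu/(8B)}$.
Apply it to the truncated rows, conditionally on the keys, with $\mu=m\|\psi\|_2^2/8$.
Since $\mu/B\ge c\ell^{3/2}$, the failure probability tends to zero.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:relu}(ii)]
\emph{The block.}
Let $Q:=\varsigma\Phi(\Phi^\top\Phi)^{-1}$ on the event of Lemma~\ref{lem:features}, and $Q:=0$ otherwise.
Then $\|Q\|_{\op}\le1$, $Q$ is independent of the values, and $Q^\top\Phi=\varsigma I$ on that event.
Let $Y\in\{\pm1\}^{n\times p}$ have rows $\sqrt p\,y_j$, and set $Z:=[\Gamma,\,-QY]\in\R^{m\times d}$.
Let $\mathcal E$ be the event that the conclusion of Lemma~\ref{lem:features} holds and that:
\begin{enumerate}[label=(\alph*),leftmargin=2em]
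\item $\|Z\|_{\op}^2\le C_0m$, and every submatrix of $Z$ with at most $2m_0$ rows has squared norm at most $Cm_0\ell$;
\item for every $j$, at most $m_0$ indices $i$ have $\ip{\Gamma_i}{x_j}>\tau-1/\tau$.
\end{enumerate}
This event has high probability.
For (a), let $a,a'$ be fixed unit vectors.
Then $a^\top\Gamma a'$ is subgaussian with variance proxy $1$, and so is $a^\top QYa'$ given $Q$.
Take a union bound over $\frac14$-nets of the spheres and over the at most $m^{2m_0}$ sets of rows, using $p\le m_0$.
For (b), each index qualifies independently with probability at most $e\delta$, so Chernoff's bound applies.

Define
\[
\varphi(z):=(Zz-\tau\mathbf1)_+,\qquad G(z):=\frac{Z^\top\varphi(z)}{C_0m},\qquad\opT:=\opI-G .
\]
On $\mathcal E$, Lemma~\ref{lem:cpl} applies to $\opT$.
Write $G=(G_1,G_2)$ for the two halves of $G$.

\emph{The block is close to the identity near each query.}
Work on $\mathcal E$, and let $\|z-u_j\|\le c_1/\ell$.
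If $m_0$ rows had $|\ip{Z_i}{z-u_j}|\ge1/\tau$, then (a) would give $m_0/\tau^2\le Cm_0c_1^2/\ell$.
This is false for small $c_1$, since $\tau^2\le2\ell$.
With (b), it follows that at most $2m_0$ neurons are active at any point of this ball.
By (a), on this ball $\varphi$ is $C\sqrt{m_0\ell}$-Lipschitz, and both the norm and the Lipschitz constant of $G$ are at most
\begin{equation}\label{eq:small}
Cm_0\ell/m\le\theta/\Lambda,\qquad\text{where }\theta:=C\ell^{-3}.
\end{equation}

\emph{A reference trajectory.}
Define $\widetilde z^k:=u-\sum_{i<k}w_{i,k}\,(G_1(\widetilde z^i),0)$.
Its second half is zero, so neither $\widetilde z^k$ nor $\varphi(\widetilde z^k)$ depends on $Y$.
On $\mathcal E$, induction with \eqref{eq:unroll} and \eqref{eq:small} keeps both $z^k_j$ and $\widetilde z_j^k$ within $\theta\le c_1/\ell$ of $u_j$.
Therefore the vectors
\[
\xi_j^k:=\sum_{i<k}w_{i,k}\big(\varphi(\widetilde z^i_j)-\varphi(u_j)\big)
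\]
are independent of $Y$, and $\|\xi_j^k\|\le C\Lambda\theta\sqrt{m_0\ell}$ on $\mathcal E$.
Since $\varphi(u_j)$ is the $j$th column of $\Phi$, on $\mathcal E$ we have
\begin{equation}\label{eq:signal}
v_j^k:=-\sum_{i<k}w_{i,k}G_2(\widetilde z_j^i)=\frac{\Lambda_k}{\Lambda}\,\gamma\,y_j+\frac{Y^\top Q^\top\xi_j^k}{C_0m},\qquad\gamma:=\frac{\Lambda\varsigma\sqrt p}{C_0m}.
\end{equation}

For a random configuration $\zeta$, write $[\zeta]^2:=\E(\mathbf1_{\mathcal E}\|\zeta\|_n^2)$.
To estimate the last term of \eqref{eq:signal}, bound $\mathbf 1_{\mathcal E}$ by the indicator that $\xi^k_j$ obeys the bound above, which is independent of $Y$.
Since $\E\|Y^\top a\|^2=p\|a\|^2$ for fixed $a$, that term has $[\cdot]$ at most
\[
C\gamma\theta\sqrt{m_0\ell}/\varsigma\le C\gamma\ell^{-7/4}.
\]
In particular $[v^k]\le2\gamma$ for all $k$.

\emph{Comparison.}
Subtracting the two unrolled recursions gives
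\[
z^k-\widetilde z^k=(0,v^k)-\sum_{i<k}w_{i,k}\big(G(z^i)-G(\widetilde z^i)\big).
\]
By \eqref{eq:small}, $M:=\max_k[z^k-\widetilde z^k]$ satisfies $M\le2\gamma+\theta M$, so $M\le4\gamma$.
The second half of $z^K$ therefore differs from $\gamma y$ by at most $C\gamma\ell^{-7/4}+4\theta\gamma=o(\gamma)$ in $[\cdot]$.
By Markov's inequality, reading out this half with gain $1/\gamma$ stores the facts with high probability.
Finally,
\[
L=\frac1\gamma\le\frac{C\sqrt m\,\ell^{3/4}}{\Lambda\sqrt{\delta p}}\le C\ell^5\sqrt{\frac n{d\Lambda}} .\qedhere
\]
\end{proof}

\section{Proofs for SwiGLU}\label{app:swiglu}
Write $F(\zeta):=\SiLU(W_g\zeta)\odot W_v\zeta$, so that $g=F\circ\opN$.
In the next two lemmas $W_g,W_v\in\cK_{r,s}$, and $\chi=(1+L_\sigma)\Omega rs$ is arbitrary.

\subsection{Certified gates have small variance}
\begin{lemma}\label{lem:jac}
There is an absolute constant $q<1$ such that $\|DF(\zeta)\|_{\op}\le q(1+L_\sigma)rs\|\zeta\|$ and $g$ is $q\chi$-Lipschitz.
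Moreover, $\|Dg(z)\|_F\le\chi$ for $z\neq0$.
\end{lemma}

\begin{proof}
Let $a:=W_g\zeta$ and $b:=W_v\zeta$, so that $|a_i|,|b_i|\le r\|\zeta\|$.
For a unit vector $e$,
\[
(DF(\zeta)e)_i=\SiLU'(a_i)\,b_i\,(W_ge)_i+\sigma(a_i)\,a_i\,(W_ve)_i .
\]
By Cauchy--Schwarz, the square of this entry is at most
\[
r^2\|\zeta\|^2M\big(L_\sigma(W_ge)_i^2+(W_ve)_i^2\big),\qquad M:=\sup_t\Big(\frac{\SiLU'(t)^2}{L_\sigma}+\sigma(t)^2\Big).
\]
The function under the supremum is continuous and everywhere below $L_\sigma+1$.
Its limits at $\mp\infty$ are $0$ and $1/L_\sigma+1<L_\sigma+1$.
Hence $q:=\sqrt{M/(1+L_\sigma)}<1$.
Summing over $i$ gives the first claim, and \eqref{eq:N} gives the second.
The $i$th row of $DF(\zeta)$ has norm at most $r(L_\sigma|b_i|+|a_i|)$.
Thus $\|DF(\zeta)\|_F\le(1+L_\sigma)rs\|\zeta\|$, and \eqref{eq:N} gives the last claim.
\end{proof}

Let $U$ have rows $u_j$.
Comparison of signs with Gaussians and Chevet's inequality give $\E\|U\|_{2\to4}\le C(1+n^{1/4}/\sqrt p)$.
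This norm is a convex $p^{-1/2}$-Lipschitz function of the signs, so it concentrates by Talagrand's inequality; see \citet{vershynin2018} for these tools.
For $n\le d^2$ we conclude that, with high probability, every unit vector $e$ satisfies
\begin{equation}\label{eq:moments}
\frac1n\sum_j\ip e{u_j}^4\le\frac Cn,\qquad\text{and hence}\qquad\frac1n\sum_j\ip e{u_j}^2\le\frac C{\sqrt n}\le\frac{Cd}n .
\end{equation}

\begin{lemma}\label{lem:var}
Under \eqref{eq:moments}, $\sd\big(g(au+\mu)\big)\le C\chi\sqrt{d/n}$ for all $a\in[0,1]$ and $\mu\in\R^d$.
\end{lemma}

\begin{proof}
We may assume $a>0$.
Let $z:=au+\mu$, $\varrho^2:=a^2+\|\mu\|^2$ and $\nu:=\nu(\varrho)$.

We first freeze the normalization.
We have $\|z_j\|\le\sqrt2\varrho$ and $\big|\|z_j\|-\varrho\big|\le2a|\ip{u_j}\mu|/\varrho$.
By \eqref{eq:moments}, the last quantity has root mean square at most $C\sqrt{d/n}$.
The map $F(\nu\,\cdot)$ agrees with $g$ on the sphere of radius $\varrho$.
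It is $\sqrt2\chi$-Lipschitz on the ball of radius $\sqrt2\varrho$, by Lemma~\ref{lem:jac} and $\nu^2\varrho\le\Omega$.
Comparing both maps with their common value at a nearest point of the sphere gives $\|g(z)-F(\nu z)\|_n\le C\chi\sqrt{d/n}$.

Next, let $\mathsf g_i,\mathsf v_i$ be the rows of $W_g,W_v$.
Since $\SiLU$ is $L_\sigma$-Lipschitz and $|\SiLU(t)|\le|t|$,
\[
|F_i(\nu z_j)-F_i(\nu\mu)|\le L_\sigma\nu^2\Big(a|\ip{\mathsf g_i}{u_j}\ip{\mathsf v_i}\mu|+a|\ip{\mathsf g_i}\mu\ip{\mathsf v_i}{u_j}|+a^2|\ip{\mathsf g_i}{u_j}\ip{\mathsf v_i}{u_j}|\Big).
\]
Take the Euclidean norm over $i$ and the root mean square over $j$.
By \eqref{eq:moments}, each of the first two terms in the bracket contributes at most $Ca\|\mu\|rs\sqrt{d/n}$.
By Cauchy--Schwarz and \eqref{eq:moments}, the third contributes at most
\[
Ca^2\Big(\tfrac1n\textstyle\sum_i\|\mathsf g_i\|^2\|\mathsf v_i\|^2\Big)^{1/2}\le Ca^2rs\sqrt{d/n}.
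\]
Both $a\|\mu\|$ and $a^2$ are at most $\varrho$, and $\nu^2\varrho\le\Omega$.
Hence $\|F(\nu z)-F(\nu\mu)\|_n\le C\chi\sqrt{d/n}$.
\end{proof}

\subsection{Lower bounds}
\begin{proof}[Proof of Theorem~\ref{thm:swiglu}(i)]
Condition on keys that satisfy \eqref{eq:moments}.
The weights, and $r$ and $s$, may change from step to step; we suppress this in the notation.

\emph{The states stay close to a shifted copy of the queries.}
Let $\Delta_k$ be the infimum of $\|z^k-au-\mu\|_n$ over $a\in[0,1]$ and $\mu\in\R^d$.
For any SwiGLU branch $g'$ with constant $\chi'$, Lemmas~\ref{lem:jac} and~\ref{lem:var} give
$\sd(g'(z^k))\le\chi'\big(C\sqrt{d/n}+q\Delta_k\big)$.
One step of \eqref{eq:halpern} replaces the coefficient $a$ by $\beta_k+(1-\beta_k)(1-\alpha)a\in[0,1]$.
Therefore
\[
\Delta_{k+1}\le(1-\alpha)\Delta_k+\alpha\sd(g(z^k))\le\big(1-\alpha(1-q)\big)\Delta_k+C\alpha\sqrt{d/n}.
\]
As $\Delta_0=0$, we get $\Delta_k\le C\sqrt{d/n}$ for all $k$, and so
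\begin{equation}\label{eq:sd}
\sd(g'(z^k))\le C\chi'\sqrt{d/n}.
\end{equation}

\emph{Heavy and light neurons.}
Let $t:=\lfloor c_1n/\log^2n\rfloor$ for a small constant $c_1$.
The assumption on $n$ gives $d/t\to0$.
Call a neuron \emph{heavy} if its gate row or value row has norm above $s\sqrt{d/t}$.
Since $\|W_g\|_F^2,\|W_v\|_F^2\le ds^2$, at most $2t$ neurons are heavy.
The remaining \emph{light} neurons form a branch $g'$ with row bound $\min\{r,s\sqrt{d/t}\}$.
Its constant satisfies $\chi'\le\kappa$, where
\[
\kappa:=1\ \text{ under the joint constraint},\qquad\kappa:=\sqrt{d/t}\ \text{ under the spectral constraint}.
\]

\emph{One rounded step.}
Suppose $E_k:=\|\widehat z^k-z^k\|_n\le1$, and form the rounded features at $\widehat z^k$.
By \eqref{eq:sd}, their light part has $\sd$ at most $C\kappa\sqrt{d/n}+E_k+\eta$.
Keep the residual connection, the heavy neurons and the mean of the light part exactly.
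Replace the centered light part by a sample of $t$ neurons whose squared error is at most the bound in \eqref{eq:maurey}.
Then round the state.
This is a rounded step of size $3t$.
Since $\opT_k$ is $(1-\alpha(1-q))$-Lipschitz, for large $d$ we obtain
\begin{align*}
E_{k+1}&\le\big(1-\alpha(1-q)\big)E_k+\alpha\sqrt{d/t}\,\big(C\kappa\sqrt{d/n}+E_k\big)+3\eta\\
&\le\Big(1-\frac{\alpha(1-q)}2\Big)E_k+\frac{C\kappa d}{\sqrt{tn}} .
\end{align*}
The last term tends to zero.
So $E_{k+1}\le1$ and $\|\widehat z^{k+1}\|_n\le2$, both before and after rounding, as required.

\emph{Counting.}
Let $H:=\lceil C\log n\rceil$, with $C$ depending only on $\alpha$.
Start from $\widehat z^{K-H}=0$ if $K>H$, and from $\widehat z^0=u$ otherwise.
In both cases $E_K\le C\kappa d/\sqrt{tn}$.
The sizes of the steps sum to at most $3tH$, so \eqref{eq:count} gives $\log|\cN|\le np/100$ when $c_1$ is small.
Lemma~\ref{lem:nofit} yields
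\[
L\ge\frac{c\sqrt{tn}}{\kappa d}.
\]
Substituting $t$ and the two values of $\kappa$ gives the two bounds.
\end{proof}

\subsection{Upper bounds}
\begin{proof}[Proof of Theorem~\ref{thm:swiglu}(ii)]
Here $\Omega=\frac12$ and $\opN(u_j)=u_j/\sqrt2$.
For a scale $\tau>0$, let $W_g=W_v$ have the $2n$ rows $\pm\tau u_i$.
With high probability we may take $r=\tau$ and $s=C\tau\sqrt{n/d}$.
Give both neurons of the $i$th pair the output column $c\sqrt{d/n}\,(0,y_i)$.
For small $c$, we have $\|W_o\|_{\op}\le1$ with high probability.

By the identity $t\SiLU(t)+(-t)\SiLU(-t)=t^2$ \citep[see, e.g.,][]{arefin2026}, the second half of $z_j^1$ equals
\[
\frac{c\alpha\tau^2}4\sqrt{\frac dn}\ \Big(y_j+\sum_{i\ne j}\ip{x_i}{x_j}^2y_i\Big).
\]
The sum over $i\ne j$ has expected squared norm at most $3n/p^2\to0$.
By Markov's inequality, the model stores the facts with high probability, with $L=C\tau^{-2}\sqrt{n/d}$.

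The joint constraint asks that $rs$ be at most a constant.
This allows $\tau^2=c\sqrt{d/n}$ and gives $L\le Cn/d$.
The spectral constraint asks the same of $s^2$.
This allows $\tau^2=cd/n$ and gives $L\le C(n/d)^{3/2}$.
\end{proof}

\end{document}
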